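\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\nop}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\nK}[1]{\lVert #1\rVert_{(2)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Invariance-Aware Privacy Accounting for Synthetic Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling synthetic records from a privately trained generator is a common way of sharing sensitive data. Such records can be more private than the generator itself, even if infinitely many are released. For linear generators with latent dimension $d$, Pierquin et al.\ (2026) showed that the R\'enyi privacy loss shrinks by a factor of order $1/d$ in the limit of vanishing sensitivity. Their non-asymptotic guarantee only has order $1/\sqrt d$, and they asked whether the local rate holds globally. We prove that it does, with the same constant, by treating the adversary as a rotation-invariant classifier under Gaussian smoothing. First, we determine the worst-case R\'enyi curve at every order, up to a factor in the sensitivity that tends to one for large $d$ and small relative sensitivity. Then, for $d$ large relative to the output dimension, we show that the privacy loss of each individual pair of generators is governed by an orbit distance between padded weight matrices. Finally, we derive the optimal dependence on the number of released records, up to universal constants, outside a transition range of orders.
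\end{abstract}

\section{Introduction}

Synthetic data inherits the differential privacy of the model that generates it. This follows from the post-processing inequality, which accounts for the release as if the model's weights had been published.

Invariance is one reason why this accounting can be pessimistic. Many different weights define the same generator, and no amount of synthetic data tells them apart. Pierquin et al.~\cite{P25,P26} studied the resulting \emph{privacy amplification} for linear generators whose weights are perturbed by standard Gaussian noise. Let the weights have norm at most $R$ and sensitivity $\Delta$, and let $d$ be the latent dimension. They proved that, as $\Delta\to0$, the R\'enyi privacy loss of an unlimited release is at most a fraction
\begin{equation}\label{eq:eta}
\eta=\frac{2R^2}{2R^2+d-1}
\end{equation}
of the loss $\alpha\Delta^2/2$ of releasing the weights. A limit cannot be reported as a privacy guarantee. Their bound for positive $\Delta$ only decays like $d^{-1/2}$, and they name recovering the local rate globally as an important open question~\cite[Section~7]{P26}.

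We answer this question, along with the stronger one behind it: \emph{What is the best R\'enyi guarantee that can be given for synthetic data from such a generator?}

Our approach comes from robustness certification. Schuchardt and G\"unnemann~\cite{SG22} showed that randomized smoothing gives stronger guarantees when the worst-case classifier is constrained to be invariant. Aligning the two inputs gives a simple \emph{orbit-based} certificate. The \emph{tight} certificate compares Haar averages of Gaussians instead, and can be much stronger when the input is small relative to the noise. An adversary who sees synthetic data is such an invariant classifier, with the weights as its input. The obstacle is that its group is $O(d)$ for large $d$, where the Haar integrals cannot be evaluated as they are for $d\in\{2,3\}$. We avoid evaluating them. By differentiating the invariance of the Haar measure, we obtain a quadratic substitute for their score, whose exponential moments are explicit.

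Our main contributions are
\begin{itemize}
\itemsep0pt
\item a global guarantee with amplification factor $2R^2/(2R^2+(d-1-2\alpha\Delta R)_+)$, and a refinement with a nearly matching lower bound at every order $\alpha>1$ (Theorem~\ref{thm:main}),
\item two-sided bounds for individual pairs of generators (Theorem~\ref{thm:pair}),
\item the optimal amplification rate $\min\{1,R^2/d\}\min\{1,n/d\}$ for $n$ records, and the scale of $\alpha$ at which it breaks down (Theorems~\ref{thm:finite} and~\ref{thm:rates}).
\end{itemize}
The guarantees for unlimited release also cover deep networks with a rotation-invariant residual stream.

\section{Related work}

\textbf{Privacy amplification by synthetic data.}
The study of linear generators began with~\cite{P25}, which uses central limit theorems to approximate trade-off functions when few records are released. It suggests a R\'enyi loss of order $1/d$ for one record, and notes that its method does not prove this. The closest work to ours is~\cite{P26}. It reduces unlimited release to the release of a Gram matrix, bounds the Fisher information by $\eta$ through a Hermite expansion, and derives the global bound
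\begin{equation}\label{eq:prior}
\frac1{\alpha-1}\log\left(1+2\alpha\sqrt\eta\;\frac{e^{(\alpha-1)(2\alpha-1)\Delta^2/2}-1}{(\alpha-1)(2\alpha-1)\Delta}\right)
\end{equation}
(Theorems 5.1 and 5.3 there). The Fisher bound is nearly attained for a single output~\cite{IC14}. Min and Shen~\cite{MS26} study release sizes for generators trained by noisy SGD, asymptotically in the size of the training set.

\textbf{Invariant tests.}
That optimal invariant tests compare Haar-averaged densities is classical~\cite{Eaton}. From~\cite{SG22} we take the use of this fact to strengthen a Gaussian guarantee, and the comparison with an orbit-based baseline. That work treats translations and rotations in two and three dimensions, and does not analyze privacy. The same Haar-averaged Gaussians appear in Procrustes estimation~\cite{PSB21} and in matrix masking~\cite{Ding}.

\textbf{From scores to divergences.}
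The interpolation in Lemma~\ref{lem:path} is the one used to derive Harnack inequalities from gradient-entropy bounds~\cite{ATW09,Wang14}. Its relation to R\'enyi divergences and to the concentration of scores is developed in~\cite{AC24}. Generating control variates by integration by parts is also a known device~\cite{AC99}. What is new here is that a control variate generated by rotations captures the exponential moments of the invariant score, and with them the whole R\'enyi curve.

\section{Background}

We write $\ip AB=\tr(A^TB)$ and $\nF A^2=\ip AA$. If $s_1\geq s_2$ are the two largest singular values of $A$, with $s_2=0$ for a single column, we set $\nK A=(s_1^2+s_2^2)^{1/2}$. This is an orthogonally invariant norm with $\nK A\le\min\{\nF A,\sqrt2\nop A\}$. For $z<1$, let
\[
\varphi(z)=-\log(1-z)-z .
\]

\subsection{R\'enyi differential privacy}
For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\E_Q[(dP/dQ)^\alpha]$. A mechanism is $(\alpha,\varepsilon)$-R\'enyi differentially private if this divergence is at most $\varepsilon$ for its output laws on all adjacent datasets~\cite{Mironov}. Post-processing does not increase $D_\alpha$. Two standard Gaussians with means at distance $\Delta$ have divergence $\alpha\Delta^2/2$. All pairs of laws in this paper are post-processings of such Gaussians, so their divergences are finite.

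Throughout, $\beta=1-1/\alpha$. We use the variational formula (see, e.g., \cite{Birrell})
\begin{equation}\label{eq:dual}
D_\alpha(P\|Q)=\sup_f\Big\{\frac1\beta\log\E_Pe^{\beta f}-\log\E_Qe^{f}\Big\}.
\end{equation}
By H\"older's inequality, every $f$ with $\E_Qe^f<\infty$ gives a lower bound. Truncations of $f=\alpha\log(dP/dQ)$ show that bounded $f$ suffice for the supremum.

\subsection{Group invariance and Haar measures}
The orthogonal group $O(d)$ acts on $\R^{d\times k}$ by left multiplication. Two matrices lie in the same orbit exactly when they have the same Gram matrix. A Haar-distributed $O\in O(d)$ keeps its law when multiplied on either side by a fixed orthogonal matrix. For $n\le d$, we call its first $n$ rows a \emph{uniform frame} $U\in\R^{n\times d}$.

\section{Problem setting}

We use the model of~\cite{P26}, with $d\ge2$ and $k\ge1$. A learning algorithm maps adjacent datasets to weights $X,X'\in\R^{d\times k}$. The curator computes $Z=X+N$, where $N$ has independent standard normal entries. It then draws hidden standard normal seeds $G\in\R^{n\times d}$ and releases the $n$ records $GZ$. We denote their law by $P^n_X$. For noise of standard deviation $\sigma$, divide all weights by $\sigma$.

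Given $Z$, the records are independent with law $\mathcal N(0,Z^TZ)$. Any release is therefore a post-processing of $Z^TZ$, and an infinite release determines $Z^TZ$. We write $P_X^\infty$ for the law of $Z^TZ$, a noncentral Wishart distribution. The best guarantee that can be given from a norm bound $R>0$ and a sensitivity $\Delta>0$ is
\[
\varepsilon_n(\alpha)=\sup\big\{D_\alpha(P^n_{X'}\|P^n_X)\;:\;\nK X\le R,\ \nK{X'}\le R,\ \nF{X'-X}\le\Delta\big\}.
\]
It satisfies $\varepsilon_1(\alpha)\le\varepsilon_2(\alpha)\le\dots\le\varepsilon_\infty(\alpha)\le\alpha\Delta^2/2$.

Unlike~\cite{P26}, we only constrain the norm $\nK\cdot$, whose square can be smaller than the squared Frobenius norm by a factor $\min\{d,k\}/2$. Our upper bounds thus apply to their setting. So do our lower bounds on $\varepsilon_n$, since they use matrices of rank one.

\section{Orbit-based accounting}

We begin with the analogue of the orbit-based certificate of~\cite{SG22}. Because $P^n_{OX'}=P^n_{X'}$, we may align the weights before applying the Gaussian bound:
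\begin{equation}\label{eq:orbit}
D_\alpha(P^n_{X'}\|P^n_X)\le\frac\alpha2\min_{O\in O(d)}\nF{OX'-X}^2 .
\end{equation}
This removes the part of $X'-X$ that is due to a rotation. It does not improve the worst case. For $X'=Re_1e_1^T$ and $X=(R-\Delta)e_1e_1^T$ with $\Delta\le R$, the right-hand side is still $\alpha\Delta^2/2$. Any uniform amplification must come from the gap between orbit-based and tight bounds.

\section{Tight accounting}

\subsection{Accounting methodology}

Our first step is to replace the invariance of the adversary by a Haar average. For $1\le n\le d$, let $Q^n_X$ be the law of
\[
Y=UX+N\in\R^{n\times k},
\]
where $U$ is a uniform frame and $N$ is an independent standard normal matrix. The three lemmas of this subsection are proved in Appendix~\ref{app:method}.

\begin{lemma}\label{lem:haar}
We have $D_\alpha(P^\infty_{X'}\|P^\infty_X)=D_\alpha(Q^d_{X'}\|Q^d_X)$. For $n\le d$, we have $D_\alpha(P^n_{X'}\|P^n_X)\le D_\alpha(Q^n_{X'}\|Q^n_X)$.
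\end{lemma}

The likelihood ratio of $Q^d_{X'}$ and $Q^d_X$ is proportional to $\int e^{\ip{Y}{OX'}}dO\big/\int e^{\ip{Y}{OX}}dO$. This is the ratio of group-averaged kernels that defines the worst-case classifier in~\cite{SG22}. We control it along a path from $X$ to $X'$.

Let $(Y_t)_{t\in[0,1]}$ be a family of random variables. We call an integrable random variable $S_t$, defined jointly with $Y_t$, a \emph{surrogate score} if
\[
\frac d{dt}\E F(Y_t)=\E[F(Y_t)S_t]\qquad\text{for all bounded measurable }F.
\]
It need not be a function of $Y_t$. In particular, it may depend on the hidden rotation.

\begin{lemma}\label{lem:path}
Let $Q_t$ be the law of $Y_t$, with $D_\alpha(Q_1\|Q_0)<\infty$. Assume that $(t,s)\mapsto\E e^{sg(Y_t)}$ is continuously differentiable for all bounded measurable $g$. If for every $t$ there is a surrogate score with $\log\E e^{(\alpha-t)S_t}\le c\,(\alpha-t)^2$, then $D_\alpha(Q_1\|Q_0)\le c\,\alpha$.
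\end{lemma}

This criterion is exact for Gaussian shifts. Its smoothness assumption holds for all our paths by dominated convergence, because $t$ only enters through a bounded, smoothly varying Gaussian mean.

For $Y_t=U(X+tH)+N$, the obvious surrogate score is $\ip{UH}N$. For $n=d$ it gives nothing beyond~\eqref{eq:orbit}. Invariance provides a second one. Let $\mathcal B=\{e_ie_j^T-e_je_i^T:1\le i<j\le d\}$ be the generators of the coordinate rotations.

\begin{lemma}\label{lem:rotation}
Let $X,H\in\R^{d\times k}$, let $Y=UX+N$, and define
\[
\Xi=\sum_{B\in\mathcal B}\big(\ip{UBH}N\ip{UBX}N-\ip{UBH}{UBX}\big).
\]
Then $(d-1)\,\E[F(Y)\ip{UH}N]=\E[F(Y)\,\Xi]$ for all bounded measurable $F$.
\end{lemma}

It follows that, for every $\lambda\in[0,1]$,
\begin{equation}\label{eq:surrogate}
S=(1-\lambda)\ip{UH}N+\frac\lambda{d-1}\,\Xi
\end{equation}
is a surrogate score at $X$ in direction $H$.

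\textbf{Applying the method} now amounts to choosing a path, bounding the moment generating function of a Gaussian quadratic form, and optimizing $\lambda$ for the order at hand.

\textbf{Connection to prior work.} Bounding only the variance of $S$, with $n=d$ and $\lambda=1-\eta$, recovers the Fisher information bound of~\cite{P26}. The global bound~\eqref{eq:prior} depends on the square root of this variance. Exponential moments avoid the square root.

\subsection{Unlimited release}

For $m>0$ and $x\ge0$, define
\begin{equation}\label{eq:psi}
\psi_m(x)=\max_{y\ge0}\Big\{xy-\frac{y^2}2-\frac m2\Big(\frac yR-\log\Big(1+\frac yR\Big)\Big)\Big\}.
\end{equation}
This function has a closed form, since the maximizer is the non-negative root of $y^2+(R+\frac m{2R}-x)y-Rx=0$. Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For all $d\ge2$, $k\ge1$, $R,\Delta>0$ and $\alpha>1$,
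\begin{equation}\label{eq:upper}
\varepsilon_\infty(\alpha)\;\le\;\frac1\alpha\,\psi_{d-1}(\alpha\Delta)\;\le\;\frac{\alpha\Delta^2}2\cdot\frac{2R^2}{2R^2+(d-1-2\alpha\Delta R)_+}.
\end{equation}
If $\Delta\le R$, then also
\begin{equation}\label{eq:lower}
\varepsilon_\infty(\alpha)\;\ge\;\frac1\alpha\,\psi_d\Big(\alpha\Delta\Big(1-\frac\Delta{2R}\Big)\Big)\;\ge\;\frac1\alpha\,\psi_{d-1}(\kappa\alpha\Delta),
\qquad\kappa=\Big(1-\frac1d\Big)\Big(1-\frac\Delta{2R}\Big).
\end{equation}
\end{theorem}

\textbf{Comparison to the local rate.}
The last factor in~\eqref{eq:upper} tends to $\eta$ as $\Delta\to0$, and is of order $1/d$ for all fixed $\alpha$, $\Delta$ and $R$. It equals $(1+o(1))\eta$ whenever $\alpha\Delta R=o(d)$. This settles the question of~\cite{P26}.

\textbf{Tightness.}
By~\eqref{eq:lower}, no accountant can report less for sensitivity $\Delta$ than ours reports for sensitivity $\kappa\Delta$, and $\kappa$ does not depend on $\alpha$ or $k$. Some dependence of the amplification factor on $\alpha$ is unavoidable, as $\psi_{d-1}(x)/x^2$ increases from $\eta/2$ to $1/2$.

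\subsection{Individual pairs of generators}

Theorem~\ref{thm:main} concerns the worst pair of weights. When the latent dimension exceeds the output dimension, we can also bound the loss of each given pair from both sides (proof in Appendix~\ref{app:pair}).

\begin{theorem}\label{thm:pair}
Let $k<d$ and $\alpha>1$. For arbitrary $X,X'\in\R^{d\times k}$, define
\[
\rho=\min_{O\in O(d+k)}\left\lVert O\begin{bmatrix}X'\\ \sqrt{d/2}\,I_k\end{bmatrix}-\begin{bmatrix}X\\ \sqrt{d/2}\,I_k\end{bmatrix}\right\rVert_{\mathrm F},
\qquad\tau=\rho\sqrt{2/d}.
\]
If $k/d+\alpha\tau<1$, then
\[
(1-5\alpha\tau)\,\frac{\alpha\rho^2}2\;\le\;D_\alpha(P^\infty_{X'}\|P^\infty_X)\;\le\;\frac1{1-k/d-\alpha\tau}\,\frac{\alpha\rho^2}2 .
\]
\end{theorem}

\textbf{Comparison to orbit-based accounting.}
If $k=o(d)$ and $\alpha\rho=o(\sqrt d)$, the exact loss is $(1+o(1))\alpha\rho^2/2$, whatever the norms of the weights. That is, the orbit-based formula~\eqref{eq:orbit} becomes tight once both matrices are padded with $\sqrt{d/2}\,I_k$. Computing $\rho$ takes one singular value decomposition.

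\subsection{Finitely many records}

For $n<d$, the adversary only sees a random $n$-dimensional part of the latent space. The same surrogate score shows that this gain multiplies the gain from invariance (proof in Appendix~\ref{app:finite}).

\begin{theorem}\label{thm:finite}
Let $1\le n<d$ and $\zeta=\eta\alpha\Delta/R+(\eta\alpha\Delta)^2/d$. If $\zeta<1$, then
\[
\varepsilon_n(\alpha)\le\frac{\alpha\Delta^2}2\cdot\frac n{d-1}\cdot\frac\eta{1-\zeta}.
\]
\end{theorem}

Letting $R\to\infty$ gives a guarantee for unbounded weights, with $\eta=1$ and $\zeta=\alpha^2\Delta^2/d$. For $n=1$ this proves the rate $1/d$ suggested in~\cite{P25}. For fixed $R$, the rate improves to $n/d^2$. The next result shows that neither gain can be improved (proof in Appendix~\ref{app:rates}).

\begin{theorem}\label{thm:rates}
Let $d,k\ge2$, $n\ge1$, $\Delta\le R$ and $r_0=\min\{R,\sqrt d\}$.
\begin{enumerate}
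\item[(a)] If $\alpha>1$ and $\alpha\Delta r_0\le d/8$, then
\[
\frac1{256}\le\frac{\varepsilon_n(\alpha)}{\alpha\Delta^2\,\min\{1,R^2/d\}\,\min\{1,n/d\}}\le16 .
\]
\item[(b)] If $\alpha\ge2$ and $\alpha\Delta r_0\ge8d$, then $\alpha\Delta^2/256\le\varepsilon_n(\alpha)\le\alpha\Delta^2/2$.
\end{enumerate}
\end{theorem}

Beyond orders of size $d/(\Delta r_0)$, a single record thus costs a constant fraction of what publishing the weights would cost.

\subsection{Deep generators}

Our upper bounds for unlimited release depend on the generator only through its invariance.

\begin{corollary}
Suppose that the law of a release, given the noisy weights $Z=X+N$, is unchanged when $Z$ is replaced by $OZ$ for any $O\in O(d)$. Then the upper bounds of Theorems~\ref{thm:main} and~\ref{thm:pair} hold for this release.
\end{corollary}

Indeed, we may apply a Haar rotation to $Z$ first. The release is then a post-processing of $Q^d_X$, and Lemma~\ref{lem:haar} applies. As an example, consider the residual network
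\[
h_0=W_0x,\qquad h_l=h_{l-1}+V_l\,g_l\big(W_l^Th_{l-1}/\lVert h_{l-1}\rVert\big),\qquad\text{output }W_{L+1}^Th_L,
\]
with arbitrary fixed nonlinearities $g_l$. Let $Z$ consist of all its weight matrices, placed side by side. Replacing $Z$ by $OZ$ replaces each $h_l$ by $Oh_l$ and preserves the output, an invariance known from model compression~\cite{Slice}. The corollary therefore covers all layers at once, even if the adversary chooses the inputs $x$.

\section{Limitations and broader impact}

Like~\cite{P26}, we assume that Gaussian noise is added once to the trained weights. We do not cover DP-SGD. Our lower bounds apply to accountants that only know $R$ and $\Delta$, so a particular learning algorithm may be more private. When $\Delta$ is comparable to $R$, Theorem~\ref{thm:main} leaves a factor of up to about two in the sensitivity. For finite $n$, we do not determine the loss between the two regimes of Theorem~\ref{thm:rates}, nor for $\alpha<2$ in the second one.

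\textbf{Broader impact.}
The guarantees require the weights and seeds to stay hidden. For unlimited release, the gain is only substantial if $R$ is at most of order $\sqrt d$ noise standard deviations. We make no claim about the utility of deep networks at this noise level.

\section{Numerical evaluation}

Table~\ref{tab} evaluates the closed-form bounds for $R=2$. Our upper bound is the last expression in~\eqref{eq:upper}. The lower bound combines~\eqref{eq:lower} with $\psi_d(x)\ge x^2R^2/(2R^2+d)$, which follows from $\varphi(-z)\le z^2/2$. In the third row, the earlier bound is weaker than post-processing, while ours is stronger by a factor above $100$. In the last row, our two bounds are within $7\%$ of each other.

\begin{table}[h]
\centering
\begin{tabular}{rrrllll}
\toprule
$d$&$\alpha$&$\Delta$&Post-processing&Bound~\eqref{eq:prior}&Our upper bound&Our lower bound\\
\midrule
101&2&1&1&0.82&0.080&0.041\\
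1001&2&1&1&0.35&0.0080&0.0044\\
1001&8&1&4&6.9&0.033&0.017\\
1001&20&0.1&0.1&0.057&0.00080&0.00075\\
\bottomrule
\end{tabular}
\caption{Bounds on the worst-case loss of an unlimited release, for weights of Frobenius norm at most $2$.}
\label{tab}
\end{table}

\section{Conclusion}

We have shown that the local amplification rate for synthetic data from linear generators holds globally, and have found the orders at which it ceases to hold. The adversary is a rotation-invariant classifier. Aligning the weights, as in an orbit-based certificate, does not help in the worst case, but Haar averaging does. A quadratic surrogate score is enough to measure this effect almost exactly, without evaluating any Haar integral.

\appendix

\section{Elementary facts}

Throughout the appendix, $m=d-1$.

\textbf{The function $\varphi$.}
We have $\varphi(z)=z^2\int_0^1\frac{u}{1-uz}\,du$. Hence $\varphi(z)/z^2$ is non-decreasing on $(-\infty,1)$, with value $1/2$ at $0$. For a symmetric matrix $C$ and $b\in(0,1)$ with $\nop C\le b$, this gives
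\begin{equation}\label{eq:phi}
\tr\varphi(C)\le\nF C^2\,\frac{\varphi(b)}{b^2}\le\frac{\nF C^2}{2(1-b)}.
\end{equation}

\textbf{Gaussian quadratic forms.}
Let $\nu$ be a standard normal vector and let $C$ be symmetric with $\nop C<1$. Completing the square shows that
\begin{equation}\label{eq:gauss}
\log\E\exp\Big(a^T\nu+\tfrac12(\nu^TC\nu-\tr C)\Big)=\tfrac12a^T(I-C)^{-1}a+\tfrac12\tr\varphi(C).
\end{equation}
Applying this to each row of $Z=X+N$, with $\Omega=X^TX$, yields
\begin{equation}\label{eq:wishart}
\log\E e^{\tr(CZ^TZ)/2}=-\frac d2\log\det(I-C)+\frac12\tr\big(\Omega C(I-C)^{-1}\big)=\frac12\sum_{j\ge1}\tr\Big(\big(\Omega+\tfrac djI\big)C^j\Big).
\end{equation}
In particular, for $\nu\in\R^d$ and $z\in[0,1)$,
\begin{equation}\label{eq:K}
K_r(z):=\log\E e^{z\lVert re_1+\nu\rVert^2/2}=-\frac d2\log(1-z)+\frac{r^2z}{2(1-z)}.
\end{equation}

\textbf{A tangent bound.}
Let $L$ be a power series with non-negative coefficients, $L(0)=0$ and radius of convergence above one. Then $L(u)/u$ is convex on $(0,1]$, so it lies above its tangent at $u=1$. At $u=\beta$ this reads
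\begin{equation}\label{eq:tangent}
\frac{L(\beta)}\beta\ge L(1)-\frac{L'(1)-L(1)}\alpha .
\end{equation}

\section{Proofs of Lemmas 1--3}\label{app:method}

\subsection{Proof of Lemma~\ref{lem:haar}}
For $n=d$, the matrix $Y=U(X+U^TN)$ satisfies $Y^TY\sim P^\infty_X$. The density of $Q^d_X$ is positive, continuous and $O(d)$-invariant. The likelihood ratio of $Q^d_{X'}$ and $Q^d_X$ is therefore a function of $Y^TY$, so passing from $Y$ to $Y^TY$ preserves $D_\alpha$.

For $n\le d$, write $G=AU$ with $A=(GG^T)^{1/2}$. Since the law of $G$ is invariant under right multiplication by $O(d)$, the matrix $U$ is a uniform frame independent of $A$. We have $G(X+N)=A(UX+UN)$, where $UN$ is a standard normal $n\times k$ matrix independent of $(A,U)$. Thus $P^n_X$ is obtained from $Q^n_X$ by a post-processing that does not depend on $X$. \qed

\subsection{Proof of Lemma~\ref{lem:path}}
Fix a bounded measurable $g$. Put $s=\alpha-t>0$ and
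\[
\Phi(t)=\frac1s\log\E e^{sg(Y_t)},\qquad w=\frac{e^{sg(Y_t)}}{\E e^{sg(Y_t)}}.
\]
By the chain rule and the definition of a surrogate score,
\[
\Phi'(t)=\frac1{s^2}\log\E e^{sg(Y_t)}-\frac1s\E[w\,g(Y_t)]+\frac1s\E[wS_t]=\frac1{s^2}\,\E\Big[w\log\frac{e^{sS_t}}w\Big].
\]
Since $\E w=1$, Jensen's inequality bounds the last expectation by $\log\E e^{sS_t}\le cs^2$. Hence $\Phi(1)-\Phi(0)\le c$. Finally, $\alpha(\Phi(1)-\Phi(0))$ is the objective in~\eqref{eq:dual} for $f=\alpha g$, $P=Q_1$ and $Q=Q_0$. \qed

\subsection{Proof of Lemma~\ref{lem:rotation}}
Let $\gamma$ be the standard normal density on $\R^{n\times k}$ and fix $B\in\mathcal B$. Since $e^{sB}$ is orthogonal, $U_s=Ue^{sB}$ has the same law as $U$. Therefore
\[
\E_U\int F(y)\,\ip{U_sBH}{y-U_sX}\,\gamma(y-U_sX)\,dy
\]
does not depend on $s$. We may differentiate under the integral, because $F$ is bounded and $U_s$ ranges over a compact set. At $s=0$ we obtain
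\[
0=\E\Big[F(Y)\Big(\ip{UB^2H}N-\ip{UBH}{UBX}+\ip{UBH}N\ip{UBX}N\Big)\Big].
\]
The claim follows by summing over $\mathcal B$, as $\sum_{B\in\mathcal B}B^2=-(d-1)I_d$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Exponential moments of the surrogate score}

\begin{lemma}\label{lem:mgf}
Let $\nK X\le R$, $\nF H\le\Delta$, $s>0$ and $\lambda\in(0,1]$. Set $x=s\Delta$ and $b=2\lambda Rx/m$, and assume $b<1$. Let $S$ be defined by~\eqref{eq:surrogate}.
\begin{enumerate}
\item[(i)] If $n=d$ and $HX^T$ is symmetric, then $\log\E e^{sS}\le\frac12(1-\lambda)^2x^2+\frac m2\varphi(b)$.
\item[(ii)] For every $n\le d$, we have $\log\E[e^{sS}\mid U]\le\dfrac{s^2(1-\lambda)^2\nF{UH}^2}{2(1-b)}+\dfrac{nb^2}{4(1-b)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $U$ and view $N$ as a vector $\nu\in\R^{nk}$. For $W\in\R^{d\times k}$, let $J_W$ be the matrix with columns $\operatorname{vec}(UBW)$, $B\in\mathcal B$. Then $sS$ has the form in~\eqref{eq:gauss}, with
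\[
a=s(1-\lambda)\operatorname{vec}(UH),\qquad C=\frac{s\lambda}m\big(J_HJ_X^T+J_XJ_H^T\big).
\]

\textbf{Operator norm.}
For a coefficient vector $c$, the matrix $A=\sum_Bc_BB$ is skew-symmetric with $\nF A^2=2\lVert c\rVert^2$. Both properties persist in an orthonormal eigenbasis of $WW^T$, whose eigenvalues we call $s_i^2$. In this basis,
\[
\lVert J_Wc\rVert^2\le\nF{AW}^2=\sum_{i<j}A_{ij}^2(s_i^2+s_j^2)\le\nK W^2\lVert c\rVert^2 .
\]
Hence $\nop{J_X}\le R$, $\nop{J_H}\le\Delta$ and $\nop C\le b$.

\textbf{Frobenius norm.}
Comparing entries shows that $\sum_BBMB^T=(\tr M)I-M$ for symmetric $M$. With $M=HH^T$ we get
\[
\nF{J_H}^2=n\nF H^2-\nF{UH}^2\le\min\{n,m\}\Delta^2,
\]
because $\nF{UH}=\nF H$ when $n=d$. Since $\nF{J_HJ_X^T}\le\nF{J_H}\nop{J_X}$, it follows that $\nF C^2\le\min\{n,m\}b^2$.

Part (ii) now follows from~\eqref{eq:phi}, \eqref{eq:gauss} and $a^T(I-C)^{-1}a\le\lVert a\rVert^2/(1-b)$. In part (i), $U$ is orthogonal. For skew-symmetric $B$ we have $\ip{BH}H=0$ and $\ip{BX}H=\ip B{HX^T}=0$. Thus $J_H^Ta=J_X^Ta=0$, so $Ca=0$ and $a^T(I-C)^{-1}a=\lVert a\rVert^2\le(1-\lambda)^2x^2$. The first inequality in~\eqref{eq:phi} gives $\tr\varphi(C)\le m\varphi(b)$.
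\end{proof}

\subsection{Properties of $\psi_m$}

The last term in~\eqref{eq:psi} is $\frac m2\varphi(-y/R)$. Substituting $y=xu$ shows that
\[
\frac{\psi_m(x)}{x^2}=\sup_{u>0}\Big\{u-\frac{u^2}2-\frac{mu^2}{2R^2}\cdot\frac{\varphi(-xu/R)}{(xu/R)^2}\Big\},
\]
which is non-decreasing in $x$.

Next, we show that for $x>0$,
\begin{equation}\label{eq:minform}
\psi_m(x)=\min\Big\{\tfrac12(1-\lambda)^2x^2+\tfrac m2\varphi(b)\;:\;\lambda\in(0,1],\ b=2\lambda Rx/m<1\Big\}.
\end{equation}
For $b<1$ and $z\ge0$, applying $-\log v\ge1-v$ to $v=(1-b)(1+z)$ gives $bz\le\varphi(b)+\varphi(-z)$. For all $y\ge0$ we therefore have
\[
xy=(1-\lambda)xy+\frac m2\,b\,\frac yR\le\frac{(1-\lambda)^2x^2}2+\frac{y^2}2+\frac m2\varphi(b)+\frac m2\varphi\Big(-\frac yR\Big).
\]
This proves ``$\le$'' in~\eqref{eq:minform}. The maximizer in~\eqref{eq:psi} satisfies $x=y+\frac{my}{2R(R+y)}$. For this $y$, choose $\lambda=1-y/x\in(0,1)$. Then $(1-\lambda)x=y$ and $b=y/(R+y)$, so $(1-b)(1+y/R)=1$. Both inequalities used above are then equalities, which proves~\eqref{eq:minform}.

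Finally, consider $\lambda=1-\eta$. Since $\eta/(2R^2)=(1-\eta)/m$, this choice gives
\begin{equation}\label{eq:choice}
b=\frac{\eta x}R=\frac{2Rx}{2R^2+m},\qquad\frac{mb^2}4=\frac{\eta(1-\eta)x^2}2 .
\end{equation}
If $2Rx<m$, then $b<1$, and~\eqref{eq:minform} together with $\varphi(b)\le b^2/(2(1-b))$ yields
\[
\psi_m(x)\le\frac{\eta^2x^2}2+\frac{\eta(1-\eta)x^2}{2(1-b)}\le\frac{\eta x^2}{2(1-b)}=\frac{x^2}2\cdot\frac{2R^2}{2R^2+m-2Rx}.
\]
As $\psi_m(x)\le x^2/2$ always holds, this proves the second inequality in~\eqref{eq:upper}.

\subsection{Upper bound}

Replace $X'$ by a point of its orbit that is closest to $X$. This changes neither $P^\infty_{X'}$ nor $\nK{X'}$, and does not increase $\nF{X'-X}$. The first-order condition is $\ip{BX'}X=0$ for all $B\in\mathcal B$, so $X'X^T$ is symmetric.

Let $H=X'-X$, $X_t=X+tH$ and $Y_t=UX_t+N$ with $n=d$. Then $\nK{X_t}\le R$ by convexity, and $HX_t^T=X'X^T-XX^T+tHH^T$ is symmetric. For $s=\alpha-t$, let $S_t$ be the surrogate score~\eqref{eq:surrogate} at $X_t$, with the $\lambda$ that attains~\eqref{eq:minform} for $x=s\Delta$. By Lemma~\ref{lem:mgf}(i) and the monotonicity of $\psi_m(x)/x^2$,
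\[
\log\E e^{sS_t}\le\psi_m(s\Delta)\le s^2\,\frac{\psi_m(\alpha\Delta)}{\alpha^2}.
\]
Lemmas~\ref{lem:haar} and~\ref{lem:path} now give $D_\alpha(P^\infty_{X'}\|P^\infty_X)\le\psi_m(\alpha\Delta)/\alpha$.

\subsection{Lower bound}

Take $X'=Re_1e_1^T$, $X=(R-\Delta)e_1e_1^T$ and $f=z(Z^TZ)_{11}/2$ with $z\in[0,1)$. Apply~\eqref{eq:dual}, and then~\eqref{eq:tangent} with $L(u)=K_R(uz)$:
\[
\varepsilon_\infty(\alpha)\ge\frac{K_R(\beta z)}\beta-K_{R-\Delta}(z)\ge K_R(z)-K_{R-\Delta}(z)-\frac{zK_R'(z)-K_R(z)}\alpha .
\]
For $y\ge0$, choose $z=y/(R+y)$, so that $z/(1-z)=y/R$. By~\eqref{eq:K},
\[
K_R(z)-K_{R-\Delta}(z)=\Delta\Big(1-\frac\Delta{2R}\Big)y,\qquad zK_R'(z)-K_R(z)=\frac{y^2}2+\frac d2\varphi\Big(-\frac yR\Big).
\]
Maximizing over $y$ proves the first inequality in~\eqref{eq:lower}. Replacing $y^2/2$ by $\frac dm\,y^2/2$ in the definition of $\psi_d$ shows that $\psi_d(x)\ge\frac dm\psi_m(mx/d)\ge\psi_m(mx/d)$, which proves the second. \qed

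\section{Proof of Theorem~\ref{thm:pair}}\label{app:pair}

Let $\Omega=X^TX$ and $\Sigma=\Omega+\frac d2I$, and define $\Omega',\Sigma'$ in the same way. The padded matrices have Gram matrices $\Sigma$ and $\Sigma'$. By the solution of the orthogonal Procrustes problem, $\rho$ is the Bures--Wasserstein distance~\cite{BJL}:
\[
\rho^2=\tr\Sigma+\tr\Sigma'-2\tr\big[(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\big].
\]
Define $M=\Sigma^{-1/2}(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}\Sigma^{-1/2}\succ0$ and $A=M-I$. Then $M\Sigma M=\Sigma'$ and $\tr(A^2\Sigma)=\rho^2$. Since $\Sigma\succeq\frac d2I$, we have $\nop A\le\tau$. We may assume $\rho>0$, as otherwise the two laws coincide.

\subsection{Upper bound}

For bounded $f$, the objective in~\eqref{eq:dual} is continuous in $(X,X')$, and so is $\rho$. We may therefore assume that $X$ and $X'$ have full column rank. Then $\Sigma,\Sigma'\succeq cI$ for some $c>d/2$.

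\textbf{The path.}
Let $M_t=I+tA$, $\Sigma_t=M_t\Sigma M_t$ and $A_t=AM_t^{-1}$. The matrix $A_t$ is symmetric, and
\[
\dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t,\qquad\tr(A_t^2\Sigma_t)=\rho^2 .
\]
We need that $\Sigma_t\succeq cI$. This is known~\cite{ACGS}, and we include the short argument. The matrices $C_0=\Sigma_t^{1/2}M_t^{-1}\Sigma_t^{1/2}$ and $C_1=\Sigma_t^{1/2}MM_t^{-1}\Sigma_t^{1/2}$ are positive definite. Their squares are $\Sigma_t^{1/2}\Sigma\Sigma_t^{1/2}$ and $\Sigma_t^{1/2}\Sigma'\Sigma_t^{1/2}$, which both dominate $c\Sigma_t$. Operator monotonicity of the square root gives $\Sigma_t=(1-t)C_0+tC_1\succeq\sqrt c\,\Sigma_t^{1/2}$, and hence $\Sigma_t\succeq cI$.

Consequently $\nop{A_t}\le\tau$, and $\Omega_t=\Sigma_t-\frac d2I$ is a smooth path of positive definite matrices from $\Omega$ to $\Omega'$ with
\begin{equation}\label{eq:omegadot}
\dot\Omega_t=A_t\Omega_t+\Omega_tA_t+d\,A_t .
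\end{equation}
Let $p=d-k$. Let $Y_t$ be the Gram matrix of $\left[\begin{smallmatrix}\Omega_t^{1/2}+N_1\\N_2\end{smallmatrix}\right]$, where $N_1\in\R^{k\times k}$ and $N_2\in\R^{p\times k}$ are independent and standard normal. Then $Y_0\sim P^\infty_X$ and $Y_1\sim P^\infty_{X'}$.

\textbf{The surrogate score.}
Fix a bounded measurable $F$. By invariance, $\E F((W+N)^T(W+N))=v(W^TW)$ for all $W\in\R^{d\times k}$ and some function $v$. This function is smooth on positive definite matrices, because Gaussian convolutions and the matrix square root are. Let $\Gamma=\nabla v(\Omega_t)$.

First, move the upper block of the mean in direction $\Omega_t^{1/2}A_t$. The first derivative gives
\[
\ip\Gamma{A_t\Omega_t+\Omega_tA_t}=\E\big[F(Y_t)\ip{\Omega_t^{1/2}A_t}{N_1}\big].
\]
Next, replace the $j$th zero row of the mean by $\epsilon a^T$, which changes its Gram matrix to $\Omega_t+\epsilon^2aa^T$. The second derivative at $\epsilon=0$ gives $2\ip\Gamma{aa^T}=\E[F(Y_t)((N_2a)_j^2-\lVert a\rVert^2)]$. Summing over $j$ and over a spectral decomposition of $A_t$ yields
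\[
2p\ip\Gamma{A_t}=\E\big[F(Y_t)\big(\tr(N_2A_tN_2^T)-p\tr A_t\big)\big].
\]
By~\eqref{eq:omegadot}, a surrogate score is thus
\[
S_t=\ip{\Omega_t^{1/2}A_t}{N_1}+\frac d{2p}\big(\tr(N_2A_tN_2^T)-p\tr A_t\big).
\]

\textbf{Exponential moments.}
Let $0<s\le\alpha$ and $b=\alpha\tau d/p$, which is below one by assumption. By~\eqref{eq:gauss} and~\eqref{eq:phi},
\begin{align*}
\log\E e^{sS_t}&=\frac{s^2}2\tr(A_t^2\Omega_t)+\frac p2\tr\varphi\Big(\frac{sd}pA_t\Big)\\
&\le\frac{s^2}2\cdot\frac d{p(1-b)}\Big(\tr(A_t^2\Omega_t)+\frac d2\tr(A_t^2)\Big)=\frac{s^2\rho^2}{2(1-k/d-\alpha\tau)}.
\end{align*}
Lemma~\ref{lem:path} gives the upper bound.

\subsection{Lower bound}

We may assume $\alpha\tau\le1/5$, since the claim is trivial otherwise. Use $f=\frac\alpha2\tr(AZ^TZ)$ in~\eqref{eq:dual}. By~\eqref{eq:wishart}, the divergence is at least $T_1-T_2$, where
\[
T_1=\frac12\sum_{j\ge1}\beta^{j-1}\tr\big((\Omega'-\Omega)(\alpha A)^j\big),\qquad
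T_2=\frac12\sum_{j\ge2}(1-\beta^{j-1})\tr\Big(\big(\Omega+\tfrac djI\big)(\alpha A)^j\Big).
\]
Work in an orthonormal eigenbasis of $A$. Let $a_i\in[-\tau,\tau]$ be the eigenvalues of $A$ and $\sigma_i$ the diagonal entries of $\Sigma$, so that $\sum_i\sigma_ia_i^2=\rho^2$. Since $\Omega'-\Omega=A\Sigma+\Sigma A+A\Sigma A$,
\[
T_1=\alpha\sum_i\sigma_ia_i^2\,\frac{1+a_i/2}{1-(\alpha-1)a_i}\ge\alpha\rho^2\,\frac{1-\tau/2}{1+(\alpha-1)\tau}\ge\alpha\rho^2(1-\alpha\tau).
\]
For $j\ge2$, the $i$th diagonal entry of $\Omega+\frac djI$ lies in $[0,\sigma_i]$, and $0\le1-\beta^{j-1}\le(j-1)/\alpha$. Hence
\[
T_2\le\frac{\alpha\rho^2}2\sum_{j\ge2}(j-1)(\alpha\tau)^{j-2}=\frac{\alpha\rho^2}{2(1-\alpha\tau)^2}\le\frac{\alpha\rho^2}2(1+3\alpha\tau),
\]
where the last step uses $\alpha\tau\le1/5$. Subtracting the two bounds completes the proof. \qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

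Let $H=X'-X$ and $Y_t=U(X+tH)+N$ with a uniform frame $U\in\R^{n\times d}$. We first show that
\begin{equation}\label{eq:beta}
\E e^{c\nF{UH}^2}\le(1-2c\Delta^2/d)^{-n/2}\qquad\text{for }0\le2c\Delta^2<d .
\end{equation}
We have $\nF{UH}^2=\sum_ih_i^2\lVert Uu_i\rVert^2$, where $h_i$ and $u_i$ are the singular values and left singular vectors of $H$. Each $\lVert Uu_i\rVert^2$ is distributed as $V\sim\mathrm{Beta}(\frac n2,\frac{d-n}2)$, and $\sum_ih_i^2\le\Delta^2$. By convexity, the left-hand side of~\eqref{eq:beta} is at most $\E e^{c\Delta^2V}$. If $W\sim\chi^2_d$ is independent of $V$, then $VW\sim\chi_n^2$ and $V=\E[VW/d\mid V]$. Jensen's inequality now gives~\eqref{eq:beta}.

Let $S_t$ be the surrogate score~\eqref{eq:surrogate} at $X+tH$ with $\lambda=1-\eta$. For $0<s\le\alpha$, put $x=s\Delta$, let $b$ be as in~\eqref{eq:choice}, and let $w=\eta^2x^2/(d(1-b))$. We have $b+\eta^2x^2/d\le\zeta<1$, so $b<1$ and $w<1$. Lemma~\ref{lem:mgf}(ii), \eqref{eq:beta} and $-\log(1-w)\le w/(1-w)$ yield
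\begin{align*}
\log\E e^{sS_t}&\le\frac n2\cdot\frac w{1-w}+\frac{nb^2}{4(1-b)}\\
&=\frac{n\eta^2x^2}{2d(1-b-\eta^2x^2/d)}+\frac{n\eta(1-\eta)x^2}{2m(1-b)}\le s^2\cdot\frac{n\eta\Delta^2}{2m(1-\zeta)}.
\end{align*}
The theorem follows from Lemmas~\ref{lem:haar} and~\ref{lem:path}. \qed

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

Note that $r_0^2/d=\min\{1,R^2/d\}$ and $m\ge d/2$.

\subsection{Upper bound in (a)}

\textbf{Case 1:} $n<d$. We have $\eta\le4r_0^2/d$, and hence $\eta/\sqrt d\le4r_0/d$. Moreover,
\[
\frac\eta R=\frac{2R}{2R^2+m}\le\min\Big\{\frac{4R}d,\frac1{\sqrt d}\Big\}\le\frac{4r_0}d .
\]
Thus $\zeta\le\frac12+\frac14$, and Theorem~\ref{thm:finite} gives $\varepsilon_n(\alpha)\le16\alpha\Delta^2(r_0^2/d)(n/d)$.

\textbf{Case 2:} $n\ge d$. If $R^2\ge d$, the bound $\alpha\Delta^2/2$ suffices. Otherwise $m-2\alpha\Delta R\ge d/4$, and~\eqref{eq:upper} gives $\varepsilon_n(\alpha)\le4\alpha\Delta^2R^2/d$.

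\subsection{Lower bound in (a)}

Let $a=R/\sqrt2$ and $h=\Delta/\sqrt2$. Take $X=ae_1e_1^T$ and $X'=X+he_1e_2^T$. Both have rank one and Frobenius norm at most $R$. Let $z_1,z_2$ be the first two columns of $Z$, and let $y_i=Gz_i$ be the corresponding columns of the release. For $\theta\in[0,\frac12]$, we use the test function
\[
f=\theta\,\frac{y_1^Ty_2}{\lVert y_1\rVert}=\theta\,g^Tz_2,\qquad\text{where }g=\frac{G^Ty_1}{\lVert y_1\rVert}.
\]
The vector $g$ is independent of $z_2$ and has the same law under $X$ and $X'$. Let $\hat z=z_1/\lVert z_1\rVert$. Given $z_1$, the matrices $G\hat z$ and $G(I-\hat z\hat z^T)$ are independent. Hence $g=\chi\hat z+\xi$, with independent $\chi^2\sim\chi^2_n$, $\chi\ge0$, and $\xi\sim\mathcal N(0,I-\hat z\hat z^T)$. In particular $\lVert g\rVert^2\sim\chi^2_p$ with $p=n+d-1$.

\textbf{The mean of $g_1$.}
H\"older's inequality gives $\E\chi\ge(\E\chi^2)^{3/2}/(\E\chi^4)^{1/2}\ge\sqrt{n/3}$. Write $z_1=ae_1+\nu$. Apply Lemma~\ref{lem:rotation} with one column and $n=d$, at the point $ae_1$ and in direction $e_1$, to truncations of $F(Y)=\lVert Y\rVert$. In the limit, this gives $\E[\lVert z_1\rVert\nu_1]=a\,\E[\lVert z_1\rVert(\nu_2^2-1)]$. Gaussian integration by parts on both sides, followed by Jensen's inequality with weight $\nu_2^2$, shows that
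\[
\E\hat z_1=a\,\E\frac{\nu_2^2}{\lVert z_1\rVert}\ge\frac a{(\E[\nu_2^2\lVert z_1\rVert^2])^{1/2}}=\frac a{\sqrt{a^2+d+2}}\ge\frac{r_0}{\sqrt{5d}}.
\]
Therefore $\E g_1=\E\chi\cdot\E\hat z_1\ge\mu:=\frac{r_0}4\sqrt{n/d}$.

\textbf{Evaluating the test.}
Let $L(u)=-\frac p2\log(1-u^2\theta^2)$. Integrating out $z_2$ shows that $\log\E e^f=L(1)$ under $X$. Under $X'$, it gives
\[
\E e^{\beta f}=\E\exp\big(\beta^2\theta^2\lVert g\rVert^2/2+\beta\theta hg_1\big).
\]
Reweighting by $\exp(\beta^2\theta^2\lVert g\rVert^2/2-L(\beta))$ leaves the law of $z_1$ unchanged and scales $(\chi,\xi)$ by $(1-\beta^2\theta^2)^{-1/2}\ge1$. Jensen's inequality under the reweighted law thus gives $\log\E e^{\beta f}\ge L(\beta)+\beta\theta h\mu$. By~\eqref{eq:dual} and~\eqref{eq:tangent},
\[
\varepsilon_n(\alpha)\ge\theta h\mu-\frac{L'(1)-L(1)}\alpha\ge\theta h\mu-\frac{p\theta^2}\alpha,
\]
since $L'(1)-L(1)\le\frac{p\theta^2}{1-\theta^2}-\frac{p\theta^2}2\le p\theta^2$. Choose $\theta=\alpha h\mu/(2p)$. The assumption $\alpha\Delta r_0\le d/8$ gives $\theta\le\sqrt{nd}/(64p)\le\frac12$. We obtain
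\[
\varepsilon_n(\alpha)\ge\frac{\alpha h^2\mu^2}{4p}=\frac{\alpha\Delta^2}{128}\cdot\frac{r_0^2}d\cdot\frac np\ge\frac{\alpha\Delta^2}{256}\cdot\frac{r_0^2}d\cdot\min\Big\{1,\frac nd\Big\}.
\]

\subsection{Part (b)}

The upper bound is the post-processing bound. For the lower bound, it suffices to consider $n=1$. Let $a=\max\{\Delta,r_0\}\le R$, and take $X'=ae_1e_1^T$ and $X=(a-\Delta)e_1e_1^T$. For $z\in[0,1)$, let $f=\sqrt z\,(GZ)_{11}$. Integrating out $G$ gives $\log\E e^f=K_{a-\Delta}(z)$ under $X$, and $\log\E e^{\beta f}=K_a(\beta^2z)$ under $X'$. By~\eqref{eq:dual} and~\eqref{eq:tangent} with $L(u)=K_a(u^2z)$,
\[
\alpha\,\varepsilon_1(\alpha)\ge\alpha\big(K_a(z)-K_{a-\Delta}(z)\big)-\big(2zK_a'(z)-K_a(z)\big).
\]
Set $z=y/(a+y)$ with $y\ge0$. By~\eqref{eq:K},
\[
K_a(z)-K_{a-\Delta}(z)\ge\frac{\Delta y}2,\qquad2zK_a'(z)=\frac{dy}a+ay+y^2,\qquad K_a(z)\ge\frac{ay}2 .
\]
Hence
\[
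\alpha\,\varepsilon_1(\alpha)\ge y\Big(\frac{\alpha\Delta}2-\frac da-\frac a2\Big)-y^2 .
\]
The assumptions give $d/a\le d/r_0\le\alpha\Delta/8$. They also give $\Delta\le\alpha\Delta/2$ and $r_0\le d/r_0\le\alpha\Delta/8$, so $a/2\le\alpha\Delta/4$. The bracket is therefore at least $\alpha\Delta/8$. Choosing $y=\alpha\Delta/16$ yields $\varepsilon_1(\alpha)\ge\alpha\Delta^2/256$. \qed

\end{document}
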